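# The Complexity of the Cross-Entropy Method for Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the cost of estimating $z=\mathbb P(S(Y_1,\dots,Y_n)>x)$ by a multilevel cross-entropy algorithm, where $S$ is an arbitrary function that can only be evaluated. We assume that at each level up to $x$, some unknown member of the sampling family has relative second moment at most $R$. For mean shifts of Gaussian inputs, the cost is polynomial in $n$, $R$ and $\log(1/z)$. For independent inputs, each sampled from a histogram with $m$ cells, it is $(nm)^{O(\log 2R)}\log^2(\mathrm e/z)$. With two cells per input, the algorithm needs $n^{(\mathrm e+o(1))\log R}$ evaluations, and no algorithm has a smaller worst-case exponent; here $n,R\to\infty$, $\log R=n^{o(1)}$ and $\log(\mathrm e/z)\le n$. The results are applied to heavy-tailed inputs and to the GI/G/1 queue with Weibull service times. The algorithm uses weighted levels, truncated weights and smoothed histograms. The bounds refer to a fixed relative error, attained with probability $3/4$.

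**Key Words** ALGORITHMIC COMPLEXITY, CROSS-ENTROPY, GI/G/1 QUEUE, HAZARD RATE TWISTING, HEAVY TAILS, IMPORTANCE SAMPLING, QUERY LOWER BOUND, RARE EVENT

## 1 Introduction

The subject of this paper is the cost of estimating a small probability $z=\mathbb P(S(Y)>x)$ by importance sampling (IS), when the change of measure has to be learned by the cross-entropy (CE) method [20].

Asmussen, Kroese and Rubinstein [3] computed the CE parameters for sums of Pareto and Weibull variables, and observed numerically that they nearly minimize the variance. One purpose was to justify the adaptive CE algorithm in models too complicated for analysis. A full justification would say that if the family contains good changes of measure, then the algorithm is fast, whatever the model.

The literature gives parts of such a statement. The exact CE solution has been analysed for particular sums by Chan, Glynn and Kroese [10] and by Botev, Ridder and Rojas-Nandayapa [9]. Blanchet and Shi [8] construct families suited to heavy tails. The sample size needed with a given IS distribution is studied in [11, 4]. For the adaptive algorithm, Homem-de-Mello [14] considers a fixed event and a growing sample size. The closest work is by Beh, Shadmi and Simatos [5], who obtain sample sizes polynomial in the dimension for Gaussian families, with $z$ bounded away from zero. A different black-box sampler, due to Deo and Murthy [12], is logarithmically efficient in fixed dimension for asymptotically homogeneous $S$. We know of no earlier bound on the total cost of a CE algorithm that covers general $S$ as both the dimension and $1/z$ grow.

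The difficulty is that the algorithm passes through about $\log(1/z)$ levels. A scenario too unlikely to be seen at one level may double its conditional probability at each later level and dominate in the end. A direct analysis of error propagation therefore loses a factor $1/z$. We show that for the two standard types of family considered here, errors do not propagate. If the conditional law is close to *some* member of the family, then a sampler fitted to *any quarter* of that law covers almost all of it, at a controlled price. A scenario thus becomes visible again by the time it matters.

Suppose that at each level up to $x$, some member of the family has relative second moment at most $R$. Write $L=1+\log(1/z)$, and let $\varepsilon$ be the relative error, to be attained with probability $3/4$. We obtain the following.

- For mean shifts of $n$ Gaussian inputs, the cost is polynomial in $n$, $L$, $R$ and $1/\varepsilon$.
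- For $n$ independent inputs and histograms with $m$ cells, the cost is $L^2(nm)^{O(\log(2R/\varepsilon))}$.
- For $m=2$ and fixed $\varepsilon$, this sharpens to $n^{(\mathrm e+o(1))\log R}$, provided $n,R\to\infty$, $\log R=n^{o(1)}$ and $L\le n$. The exponent, including the constant $\mathrm e=2.718\ldots$, is optimal among all algorithms that access $S$ by evaluation.
- For monotone $S$ and independent inputs with arbitrary tails, $R$ may be computed over all product measures, and the cost is $(2nL)^{O(\log(2R/\varepsilon))}$.

Our algorithm differs from the textbook one in three respects, each of which has precedents. The levels depend on the likelihood ratios, in the spirit of [19]. Large weights are truncated, as in [15, 18]. The histograms have a defensive component, as in [13]. We make no claim for the version with a fixed fraction of elite samples. The idea of repairing rough estimates at each step of an annealing schedule is also familiar from approximate counting [16, 1].

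Section 2 contains definitions and the algorithm. The general bound is proved in Section 3, and the exact exponent in Section 4. Section 5 treats heavy-tailed inputs and the GI/G/1 queue. Section 6 shows that the complexity is exponential if only the final level is controlled, or if the family is allowed one bit of state dependence.

## 2 Preliminaries

Logarithms are natural, and $\nu(g)=\int g\,\mathrm d\nu$. The letter $C$ denotes an absolute constant that may change from line to line, except in Section 5.2.

### 2.1 Rare events simulation

Let $Y$ have a known law $P$, let $S$ be a real measurable function, and put $A=\{S>x\}$ and $z=P(A)\in(0,1)$. From now on, $L$ is any known number with $L\ge1+\log(1/z)$, and $0<\varepsilon\le1/2$. An algorithm is *$\varepsilon$-accurate* if its output $\widehat z$ satisfies $|\widehat z-z|\le\varepsilon z$ with probability at least $3/4$. Its *cost* is the maximal number of evaluations of $S$ that it makes.

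For probability measures $\mu\ll Q$, put
$$\mathcal D(\mu,Q)=\mu\Big(\log\frac{\mathrm d\mu}{\mathrm dQ}\Big),\qquad \mathcal R(\mu,Q)=\mu\Big(\frac{\mathrm d\mu}{\mathrm dQ}\Big).$$
Both are infinite if $\mu\not\ll Q$. When $\mu=P(\cdot\,|\,A)$, the number $\mathcal R(\mu,Q)$ is the second moment of the IS estimator based on $Q$, divided by $z^2$. We use the standard inequalities
$$\mathcal D\le\log\mathcal R,\qquad \mu\Big(\log^+\frac{\mathrm d\mu}{\mathrm dQ}\Big)\le\mathcal D+1,\qquad \mu(G)^2\le\mathcal R\,Q(G). \tag{1}$$

To allow for ties, call a function
$$\psi=I(S>s)+a\,I(S=s),\qquad s\in[-\infty,\infty],\quad a\in[0,1],$$
a *cut*. The cuts are totally ordered pointwise. For $0<u\le1$, fix a cut $\varphi_u$ with $P(\varphi_u)=u$, and define the *level distribution* $\mu_u$ by $\mathrm d\mu_u/\mathrm dP=\varphi_u/u$. Then $\mu_1=P$ and $\mu_z=P(\cdot\,|\,A)$. If $S(Y)$ has no atoms, the $\mu_u$ are just the laws $P(\cdot\,|\,S>s)$.

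For a family $\mathcal Q$ of IS distributions, put
$$R=\sup_{z\le u\le1}\ \inf_{Q\in\mathcal Q}\mathcal R(\mu_u,Q),\qquad D=\sup_{z\le u\le1}\ \inf_{Q\in\mathcal Q}\mathcal D(\mu_u,Q). \tag{2}$$
Thus $R$ measures the performance of a simulator who is told the variance minimal member of $\mathcal Q$ at every level.

### 2.2 Two families

Each family comes with a statistic $T$ in $\mathbb R^d$, a rule $t\mapsto Q[t]$ that turns an estimated mean of $T$ into a sampler, and a number $\kappa\ge1$.

**Family E (exponential twists).** Here $\mathrm dQ_\theta/\mathrm dP=\exp\{\theta\cdot T-\Lambda(\theta)\}$ for $\theta\in\mathbb R^d$. We assume that $P(T)=0$ and that all eigenvalues of $\nabla^2\Lambda(\theta)$ lie in $[1,\kappa]$ for all $\theta$. The sampler $Q[t]$ is the member under which $T$ has mean $t$, which is the usual CE update. Mean shifts of a standard Gaussian vector in $\mathbb R^n$ have $d=n$ and $\kappa=1$.

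**Family H (histograms).** Here $P=F_1\otimes\cdots\otimes F_n$, and the range of each $Y_i$ is divided into $m\ge2$ cells of positive probability. The members of the family are the product laws with marginals $\sum_cq_{ic}F_i(\cdot\,|\,c)$. The statistic $T$ consists of the $d=nm$ cell indicators, and $\kappa=1+\log d$. If each $(t_{ic})_c$ is a probability vector, $Q[t]$ has cell probabilities
$$\frac{t_{ic}+1/d}{1+1/n}.$$
This is the usual CE update with a small pseudo-count added.

In both cases $Q[t]$ is equivalent to $P$. Let $\sigma\ge1$ satisfy $\mu_u(T_a^2)\le\sigma^2$ for all components $T_a$ and all $u\in[z,1]$. In Family H we take $\sigma=1$. In Family E we may take $\sigma^2=C\kappa L$, since $P(|T_a|>s)\le2\mathrm e^{-s^2/2\kappa}$ and $\mu_u\le P/z$.

### 2.3 The cross-entropy algorithm

The parameters are a sample size $N$ and a truncation parameter $B$. Start with $Q_0=P$. For $k=1,2,\dots,\lfloor2L\rfloor$, do the following.

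1. Draw $Y^1,\dots,Y^N$ independently from $Q_{k-1}$ and evaluate $S$ at these points. For a cut $\psi$, define
$$w_j(\psi)=\min\Big\{\frac{2^k}{N}\,\psi(Y^j)\frac{\mathrm dP}{\mathrm dQ_{k-1}}(Y^j),\ \frac1B\Big\}.$$
2. If $Z=\sum_jw_j(I_A)\ge1$, stop and return $\widehat z=2^{-k}Z$.
3. Otherwise find a cut $\widehat\psi$ with $\sum_jw_j(\widehat\psi)=1$, and put
$$t=\sum_jw_j(\widehat\psi)\,T(Y^j),\qquad Q_k=Q[t].$$

Step 3 is done by sorting the sample according to $S$ and taking the best points until their weights add up to one, with the last group of tied points taken fractionally. Stage $k$ therefore aims at the level of probability $2^{-k}$. The algorithm reports failure if no such cut exists or if it runs out of stages. Its cost is at most $2LN$.

## 3 Adaptive cross-entropy minimization: a general bound

Put
$$\Delta=\min\Big\{\log\frac{2R}{\varepsilon},\ \frac{D+1}{\varepsilon}\Big\}.$$

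**Theorem 3.1** *For Family E or Family H and any measurable $S$, the algorithm is $\varepsilon$-accurate whenever*
$$B\ge CLd^5\sigma^8\varepsilon^{-4},\qquad N\ge B\,\mathrm e^{C\kappa\Delta}. \tag{3}$$

We have not tried to optimize the powers in $B$. The proof uses three lemmas. Say that $t$ *fits* a probability measure $\nu$ if $Q[t]$ is defined and $|t_a-\nu(T_a)|\le1/d$ for all $a$.

**Lemma 3.1** *If $Q\in\mathcal Q$ and $t$ fits $\nu$, then*
$$\log\int\Big(\frac{\mathrm dQ}{\mathrm dQ[t]}\Big)^{1/\kappa}\mathrm dQ\ \le\ 19\,\big(\mathcal D(\nu,Q)+1\big).$$

*Proof.* Put $s=1/\kappa$. In Family E, write $Q=Q_\theta$ and $Q[t]=Q_{\theta'}$, and let $\theta_\nu$ solve $\nabla\Lambda(\theta_\nu)=\nu(T)$. The variational formula for relative entropy and strong convexity give
$$\mathcal D(\nu,Q)\ge(\theta_\nu-\theta)\cdot\nu(T)-\Lambda(\theta_\nu)+\Lambda(\theta)\ge\tfrac12|\theta_\nu-\theta|^2.$$
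Also $|\theta'-\theta_\nu|\le|t-\nu(T)|\le1$. Hence $h=\theta-\theta'$ satisfies
$$|h|^2\le4\mathcal D(\nu,Q)+2. \tag{4}$$
The quantity to be bounded equals
$$\Lambda(\theta+sh)-\Lambda(\theta)+s\big(\Lambda(\theta-h)-\Lambda(\theta)\big).$$
The linear terms cancel, so this is at most $\kappa(s^2+s)|h|^2/2\le|h|^2$.

In Family H, let $q_{ic}$ and $\nu_{ic}$ be the cell probabilities of $Q$ and $\nu$, and put $a_{ic}=\max(\nu_{ic},1/d)$. Then $t_{ic}+1/d\ge a_{ic}$. So, with $c_i$ the cell containing $Y_i$,
$$\frac{\mathrm dQ}{\mathrm dQ[t]}\le\mathrm e\prod_{i=1}^n\frac{q_{ic_i}}{a_{ic_i}}. \tag{5}$$
Relative entropy with respect to a product law is superadditive, and it dominates the squared Hellinger distance. Since $\sum_{i,c}(\sqrt{a_{ic}}-\sqrt{\nu_{ic}})^2\le1$, we get
$$\sum_{i,c}\big(\sqrt{q_{ic}}-\sqrt{a_{ic}}\big)^2\le2\mathcal D(\nu,Q)+2. \tag{6}$$

We now use a comparison with Hellinger distance, of a type familiar for bounded likelihood ratios (cf. [6]):
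$$\rho^s-1-s(1-1/\rho)\le9(1-\rho^{-1/2})^2,\qquad0<\rho\le d.$$
For $\rho\le4$, this follows from $\rho^s-1\le s(\rho-1)$, which bounds the left side by $(\rho-1)^2/\rho$. For $4<\rho\le d$, the left side is at most $\mathrm e-1$ and the right side is at least $9/4$.

Take $\rho=q_{ic}/a_{ic}$ and multiply by $q_{ic}$. This gives
$$q_{ic}\big((q_{ic}/a_{ic})^s-1\big)\le s(q_{ic}-a_{ic})+9\big(\sqrt{q_{ic}}-\sqrt{a_{ic}}\big)^2,$$
which also holds when $q_{ic}=0$. Since $\sum_ca_{ic}\ge1$,
$$\sum_cq_{ic}(q_{ic}/a_{ic})^s\le1+9\sum_c\big(\sqrt{q_{ic}}-\sqrt{a_{ic}}\big)^2.$$
Multiply over $i$ and apply (5) and (6). □

Call $M\ge1$ a *covering constant* if
$$\mu_u\Big(\frac{\mathrm d\mu_u}{\mathrm dQ[t]}>M\Big)\le\frac{\varepsilon}{16} \tag{7}$$
whenever $u\in[z,1]$ and $t$ fits some probability measure $\nu\le4\mu_u$. Such a $\nu$ may omit three quarters of $\mu_u$, but the fitted sampler is allowed to miss only a fraction $\varepsilon/16$.

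**Lemma 3.2** *The number $M=\mathrm e^{C\kappa\Delta}$ is a covering constant.*

*Proof.* Write $\mu=\mu_u$. Choose $Q\in\mathcal Q$ with $\mathcal R(\mu,Q)\le2R$ or with $\mathcal D(\mu,Q)\le D+1$, according to which term defines $\Delta$. In both cases $\mathcal D(\mu,Q)\le C\Delta$. By (1) and Markov's inequality, there is $M_1\le\mathrm e^{C\Delta}$ with $\mu(\mathrm d\mu/\mathrm dQ>M_1)\le\varepsilon/32$.

Since $\nu\le4\mu$, (1) also gives
$$\mathcal D(\nu,Q)\le\log4+4\big(\mathcal D(\mu,Q)+1\big). \tag{8}$$
By Lemma 3.1, for any $M_2>0$,
$$\mu\Big(\frac{\mathrm d\mu}{\mathrm dQ[t]}>M_1M_2\Big)\le\frac\varepsilon{32}+M_1\,Q\Big(\frac{\mathrm dQ}{\mathrm dQ[t]}>M_2\Big)\le\frac\varepsilon{32}+\mathrm e^{C\Delta}M_2^{-1/\kappa}.$$
As $\log(32/\varepsilon)\le C\Delta$, it suffices to take $\log M_2$ to be a large constant times $\kappa\Delta$. □

**Lemma 3.3** *Let $M$ be a covering constant, let $B$ satisfy (3), and let $N\ge4MB$. With probability at least $3/4$, the algorithm stops at some stage $k$ with $|\widehat z-z|\le\varepsilon z$, and moreover:*

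- *if $k=1$, then $z\ge3/8$;*
- *if $k\ge2$, then $Q_{k-1}=Q[t]$, where $t$ fits some $\nu\le4\mu_u$ with $z\le u\le6z$.*

*Proof.* Let $k_*$ be the integer with $2\le2^{k_*}z<4$, so that $k_*\le2L$. For $k\le k_*$ put $u_k=\min(1,4\cdot2^{-k})$, and note that $u_k>z$. Call stage $k$ *prepared* if (7) holds with $u=u_k$ and with $Q_{k-1}$ in place of $Q[t]$. Stage 1 is prepared, because $\mu_{u_1}=P=Q_0$.

Condition on the past, and suppose that stage $k\le k_*$ is prepared. Write $r=2^{-k}$, $\mu=\mu_{u_k}$ and $\varphi=\varphi_{u_k}$. For cuts $\psi\le\varphi$, define
$$\widehat\lambda_\psi(g)=\sum_jw_j(\psi)g(Y^j),\qquad \mathrm d\lambda_\psi=\min\Big\{\frac\psi r\,\frac{\mathrm dP}{\mathrm dQ_{k-1}},\ \frac NB\Big\}\,\mathrm dQ_{k-1}.$$
Then $\widehat\lambda_\psi(g)$ has mean $\lambda_\psi(g)$ and variance at most $\lambda_\psi(g^2)/B$. Also $\lambda_\psi\le\psi P/r\le4\mu$. Truncation occurs only where $\mathrm d\mu/\mathrm dQ_{k-1}>M$, so
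$$P(\psi)/r-\varepsilon/4\le\lambda_\psi(1)\le P(\psi)/r. \tag{9}$$

*Sampling error.* Put $\delta=\varepsilon/(4d\sigma)$, and let $g$ range over the $2d+1$ nonnegative functions $1,T_a^+,T_a^-$. We claim that
$$|\widehat\lambda_\psi(g)-\lambda_\psi(g)|\le\delta\quad\text{for all these }g\text{ and all cuts }\psi\le\varphi, \tag{10}$$
except with probability at most $1/(8L)$.

Take cuts $0=\psi_0\le\dots\le\psi_J=\varphi$ with equally spaced $P$-means, where $J=\lceil64\sigma^2/\delta^2\rceil$. By Cauchy–Schwarz,
$$\lambda_{\psi_{l+1}}(g)-\lambda_{\psi_l}(g)\le r^{-1}P\big((\psi_{l+1}-\psi_l)g\big)\le4\sigma/\sqrt J\le\delta/2.$$
Both $\widehat\lambda_\psi(g)$ and $\lambda_\psi(g)$ increase with $\psi$. It is therefore enough that the error be at most $\delta/2$ at each $\psi_l$. By Chebyshev's inequality, this fails with probability at most $16J(2d+1)\sigma^2/(B\delta^2)$, which is at most $1/(8L)$ by (3).

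Assume (10). Together with (9) it gives
$$\big|\widehat\lambda_\psi(1)-P(\psi)/r\big|\le\varepsilon/2\le1/4,\qquad\psi\le\varphi. \tag{11}$$

*Stopping.* Since $I_A\le\varphi$, we have $|Z-z/r|\le\varepsilon/2$. If $Z\ge1$, then $z/r\ge3/4$. Hence $|\widehat z-z|\le\varepsilon z$ and $u_k\le6z$. If $k=k_*$, then $z/r\ge2$, and the algorithm does stop.

*Updating.* Suppose that it does not stop, so that $k<k_*$. As $P(\varphi)/r\ge2$, (11) gives $\widehat\lambda_\varphi(1)>1$. The total weight passes continuously through all intermediate values as the cut increases. Hence $\widehat\psi$ exists and $\widehat\psi\le\varphi$.

By (11), $P(\widehat\psi)<2r=u_{k+1}$, so $\lambda_{\widehat\psi}\le2\mu_{u_{k+1}}$. By (10), the mass of $\lambda_{\widehat\psi}$ is within $\delta$ of 1. Its normalization $\nu$ therefore satisfies $\nu\le4\mu_{u_{k+1}}$, and
$$|t_a-\nu(T_a)|\le2\delta+\delta|\nu(T_a)|\le2\delta+2\sigma\delta\le1/d.$$
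Thus $t$ fits $\nu$, and stage $k+1$ is prepared. The dependence of $\nu$ on the sample is harmless, since (7) holds for all such $\nu$.

A union bound over at most $2L$ stages completes the proof. □

*Proof of Theorem 3.1.* Combine Lemmas 3.2 and 3.3. □

For Gaussian inputs we can also bound the variance of the sampler that has been learned.

**Corollary 3.1** *Let $Y$ be standard Gaussian in $\mathbb R^n$, and let $\mathcal Q$ be the family of mean shifts. With the smallest $B$ and $N$ allowed by (3), the algorithm is $\varepsilon$-accurate at cost at most $(2nLR/\varepsilon)^C$. With probability at least $3/4$, its last sampler $\widehat Q$ satisfies*
$$\log\mathcal R(\mu_z,\widehat Q)\le C\sqrt{L\log2R}.$$

In particular, if $L=O(\log(1/z))$ and $\log R=o(\log(1/z))$ as $z\to0$, then on this event $\widehat Q$ is logarithmically efficient in the usual sense.

*Proof.* The cost bound is Theorem 3.1 with $\kappa=1$. For the second claim, work on the event of Lemma 3.3. The case $k=1$ is trivial.

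Otherwise let $\widehat Q=Q_{\theta'}$, take $u$ and $\nu$ from that lemma, and choose $\theta$ with $\mathcal R(\mu_u,Q_\theta)\le2R$. Since $\mu_z\le6\mu_u$, we have $\mathcal R(\mu_z,Q_\theta)\le72R$. By (4) and (8), $|\theta-\theta'|^2\le C\log2R$. Applying (4) with $Q=P$ gives $|\theta'|^2\le CL$. As $R\le1/z$, also $|\theta|^2\le CL$.

Under $P$, the variable $\ell=\log(\mathrm dQ_\theta/\mathrm dQ_{\theta'})$ is therefore Gaussian, with mean at most $C\sqrt{L\log2R}$ and variance at most $C\log2R$. Splitting according to whether $\ell\le b$ and using Cauchy–Schwarz,
$$\mathcal R(\mu_z,Q_{\theta'})\le72R\,\mathrm e^b+z^{-2}\mathrm e^{3|\theta'|^2/2}P(\ell>b)^{1/2}.$$
The last term is at most 1 when $b$ is a large constant times $\sqrt{L\log2R}$. □

## 4 Adaptive cross-entropy minimization: the exact exponent

For Family H, Theorem 3.1 gives the cost $L^2d^{\,C\log(2R/\varepsilon)}$. We now determine the coefficient of $\log R$.

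### 4.1 The upper bound

**Theorem 4.1** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, for Family H and suitable $B$ and $N$, the algorithm is $\varepsilon$-accurate at cost at most*
$$L^2\,(2R/\varepsilon)^{C_\gamma}\ d^{\,(\mathrm e+\gamma)\log R+C\log(2/\varepsilon)}.$$
*The choice of $B$ and $N$ depends only on $d,L,R,\varepsilon,\gamma$, and $R$ may be replaced throughout by an upper bound.*

*Proof.* By Lemma 3.3, it suffices to find a covering constant of the form $(2R/\varepsilon)^{C_\gamma}d^{(\mathrm e+\gamma)\log R+C\log(2/\varepsilon)}$.

Let $\mu=\mu_u$, let $t$ fit $\nu\le4\mu$, and choose $Q\in\mathcal Q$ with $\mathcal R(\mu,Q)\le2R$. Use the notation $q_{ic},a_{ic}$ of Lemma 3.1. Put $\eta=\varepsilon/16$ and $b=\log(18R/\eta^2)$. By (1),
$$Q(G)\le\mathrm e^{-b}\quad\text{implies}\quad\mu(G)\le\eta/3. \tag{12}$$

Choose $H=H(\gamma)>1$ so large that
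$$1-\frac{1+2\log H}{H}\ge\frac1{1+\gamma/2}.$$
Call a cell *missed* if $q_{ic}>Ha_{ic}$. Let $X$ be the number of inputs that fall in missed cells, and let $\omega=Q(X)$ be its mean under $Q$. Under $Q$, $X$ is a sum of independent indicators, so
$$Q(s^X)\le\mathrm e^{(s-1)\omega},\qquad s>0. \tag{13}$$

We first bound $\omega$. Since $\nu(X)\le\omega/H$, the event $G=\{X\le2\omega/H\}$ has $\nu(G)\ge1/2$. Hence $\mu(G)\ge1/8$, and (1) gives $Q(G)\ge1/(128R)$. On the other hand, (13) with $s=1/H$ gives
$$Q(G)\le H^{2\omega/H}\mathrm e^{-(1-1/H)\omega}\le\mathrm e^{-\omega/(1+\gamma/2)}.$$
It follows that $\omega\le(1+\gamma/2)\log(128R)$.

Next, (13) with $s=\mathrm e$ gives $Q(X>(\mathrm e-1)\omega+b)\le\mathrm e^{-b}$. By (12), outside a set of $\mu$-probability $\eta/3$,
$$X\le(\mathrm e-1)\omega+b\le(\mathrm e+\gamma)\log R+C\log(2/\varepsilon). \tag{14}$$

It remains to treat the other cells. Put $a'_{ic}=q_{ic}$ on missed cells and $a'_{ic}=a_{ic}$ elsewhere, and let $\Pi=\prod_iq_{ic_i}/a'_{ic_i}$. By (5),
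$$\mathrm dQ/\mathrm dQ[t]\le\mathrm e\,d^X\,\Pi.$$
Since $\sum_ca'_{ic}\ge1$ and $q_{ic}\le Ha'_{ic}$,
$$\sum_c\frac{q_{ic}^2}{a'_{ic}}\le1+\sum_c\frac{(q_{ic}-a'_{ic})^2}{a'_{ic}}\le1+4H\sum_c\big(\sqrt{q_{ic}}-\sqrt{a_{ic}}\big)^2.$$
By (6) and (8), $Q(\Pi)\le(2R)^{CH}$. By (12), $\Pi\le\mathrm e^b(2R)^{CH}$ outside a set of $\mu$-probability $\eta/3$. Finally, $\mathrm d\mu/\mathrm dQ\le6R/\eta$ outside a third such set. Combining these bounds with (14) proves (7). □

### 4.2 The lower bound

The next result applies to all randomized adaptive algorithms. They may evaluate $S$ at any points and need not use IS.

**Theorem 4.2** *Let $k\ge6$ and $n\ge2k^2$ be integers, and let $Y_1,\dots,Y_n$ be i.i.d. with any continuous distribution on $\mathbb R$. There are a division of the line into two intervals, a level $x$, and a class of coordinatewise nondecreasing functions $S$, each satisfying*
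$$R\le36\sqrt k\,\mathrm e^{k/\mathrm e},\qquad\log(1/z)\le3k\log n$$
*for the corresponding Family H, such that any algorithm that is $1/2$-accurate on the whole class has cost at least $\frac14\big(n/(16k^2)\big)^k$.*

We use the standard indistinguishability argument in the following form.

**Lemma 4.1** *Let $S_0$ be a fixed function. Let $S'$ and $S''$ be random functions, each differing from $S_0$ at any given point with probability at most $\pi$. Suppose their exceedance probabilities $z',z''$ are nonrandom and satisfy $z''>3z'$. Then an algorithm that is $1/2$-accurate for all realizations of $S'$ and $S''$ has cost at least $1/(4\pi)$.*

*Proof.* Let the cost be $\tau$. Run the algorithm on $S_0$, for at most $\tau$ evaluations, and on $S'$, using the same random numbers. The two runs differ with probability at most $\tau\pi$. So the output on $S_0$ lies in $[z'/2,3z'/2]$ with probability at least $3/4-\tau\pi$. The same holds for the disjoint interval $[z''/2,3z''/2]$. Hence $3/2-2\tau\pi\le1$. □

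*Proof of Theorem 4.2.* Call an input *large* if it exceeds its upper $p$-quantile, where $p=n^{-3}$. This defines the two cells. Let $G$ be the event that at least $3k$ inputs are large. For a set $J$ of $j\in\{k^2,2k^2\}$ indices, let $G_J$ be the event that at least $k$ of the inputs in $J$ are large. Put $S=I(G\cup G_J)$ and $x=1/2$.

We have $z\ge p^k$ and $P(G)\le(np)^{3k}=p^{2k}\le z^2$. Since $\binom jk\ge j^k/(2\,k!)$ and $(1-p)^j\ge1/2$,
$$\frac{(jp)^k}{4\,k!}\le z\le\frac{2(jp)^k}{k!}. \tag{15}$$

Let $Q$ make each input in $J$ large with probability $a=k/(\mathrm ej)$, leaving the other inputs unchanged. Then $p\le a\le1/2$ and $(1-a)^{-j}\le\mathrm e^{ja+ja^2}\le\mathrm e^{k/\mathrm e+1}$. If $l$ of the inputs in $J$ are large, it follows that
$$\mathrm dP/\mathrm dQ\le\mathrm e^{k/\mathrm e+1}(p/a)^l.$$
For $u\ge z$, the cut $\varphi_u$ equals 1 on $A$ and $(u-z)/(1-z)\le u$ off $A$. Integrating over $A^c$, $G$ and $G_J$ in turn gives
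$$\mathcal R(\mu_u,Q)=u^{-2}P\Big(\varphi_u^2\frac{\mathrm dP}{\mathrm dQ}\Big)\le\mathrm e^{k/\mathrm e+1}\Big(1+\frac{P(G)}{z^2}+\frac{(p/a)^k}{z}\Big).$$
By (15), the last ratio is at most $4\,k!\,(\mathrm e/k)^k\le4\mathrm e\sqrt k$. This proves the bound on $R$.

Now take $S_0=I_G$, and obtain $S'$ and $S''$ by choosing $J$ uniformly among the sets of size $k^2$ and $2k^2$, respectively. By (15), $z''/z'\ge2^k/8>3$. A point outside $G$ has fewer than $3k$ large coordinates, so it belongs to $G_J$ with probability at most
$$\binom{3k}{k}\Big(\frac{2k^2}{n}\Big)^k\le\Big(\frac{16k^2}{n}\Big)^k.$$
Apply Lemma 4.1. □

**Corollary 4.1** *Fix $\varepsilon\in(0,1/2]$. Consider all problems with $n$ independent inputs, two given cells per input, $1+\log(1/z)\le n$, and second-moment constant (2) at most $R$. Let $\mathcal N(n,R)$ be the least cost of an algorithm that is $\varepsilon$-accurate for all of them. If $n,R\to\infty$ with $\log R=n^{o(1)}$, then*
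$$\mathcal N(n,R)=n^{(\mathrm e+o(1))\log R},$$
*and the CE algorithm attains this order.*

*Proof.* For the upper bound, use Theorem 4.1 with $d=2n$, $L=n$ and $\gamma$ arbitrarily small. For the lower bound, take the largest $k$ with $36\sqrt k\,\mathrm e^{k/\mathrm e}\le R$ in Theorem 4.2. Then $k\sim\mathrm e\log R$ and $k=n^{o(1)}$. □

## 5 Heavy-tailed inputs

### 5.1 Hazard rate twisting, scale twisting and general products

Any independent real inputs can be written as nondecreasing functions of i.i.d. standard exponential variables $E_1,\dots,E_n$. For continuous $F_i$, the variable $E_i=-\log\overline F_i(Y_i)$ is the cumulative hazard. We regard $S$ as a function of the $E_i$.

Put $K=\lceil L+n\log n\rceil$. The *hazard grid* consists of the intervals of length $1/n$ partitioning $[0,K)$, together with the last cell $[K,\infty)$.

Let $R^\uparrow$ be the constant $R$ in (2) for the family of all laws with $\mathrm dQ/\mathrm dP=\prod_ih_i(E_i)$ and nondecreasing $h_i$. This family contains hazard rate twisting [17], for which $h_i(s)=\theta_i\mathrm e^{(1-\theta_i)s}$ with $\theta_i\le1$. It also contains the upward Pareto scale twists of [3]. The parameters may differ between inputs.

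**Theorem 5.1** *For any $S$, the algorithm with Family H on the hazard grid and suitable $B,N$ is $\varepsilon$-accurate at cost at most*
$$(2nL)^{C\log(2R^\uparrow/\varepsilon)}.$$
*If $S$ is coordinatewise nondecreasing, then $R^\uparrow$ equals the constant $R$ for the family of all product laws.*

*Proof.* Let $Q$ have nondecreasing factors $h_i$. On each bounded cell, let $g_i$ equal $1/n$ plus the value of $h_i$ at the right endpoint. On the last cell, let $g_i=\mathrm e^K/n$. Then
$$\int_0^\infty g_i(s)\mathrm e^{-s}\,\mathrm ds\le\int_0^\infty h_i(s+1/n)\mathrm e^{-s}\,\mathrm ds+\frac2n\le\mathrm e^{1/n}+\frac2n\le\mathrm e^{3/n}.$$
Normalizing gives a histogram law $\widetilde Q$ with $\mathrm d\widetilde Q/\mathrm dP\ge\mathrm e^{-3}\prod_ig_i$.

If no input lies in the last cell, then $\prod_ig_i\ge\prod_ih_i$. Otherwise $\prod_ig_i\ge\mathrm e^Kn^{-n}\ge1/z$. For $u\ge z$ we therefore have
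$$\mathcal R(\mu_u,\widetilde Q)\le\mathrm e^3\big(\mathcal R(\mu_u,Q)+1\big).$$
So the histogram family has $R\le2\mathrm e^3R^\uparrow$. Since $d\le(2nL)^C$, Theorem 3.1 gives the first claim.

For the second claim, let $Q$ be any product law. Removing the singular parts of its marginals and normalizing does not increase $\mathcal R$. So we may assume that
$$\mathcal R(\mu_u,Q)=u^{-2}P\Big(\varphi_u^2\prod_i\frac1{h_i(E_i)}\Big)$$
for probability densities $h_i$, with the convention $0\cdot\infty=0$. The function $\varphi_u^2$ is nondecreasing in each $E_i$. By the Hardy–Littlewood rearrangement inequality, the integral does not increase when $h_i$ is replaced by its nondecreasing rearrangement with respect to the exponential law. Do this for each $i$ in turn. □

For monotone models, then, the existence of product samplers with bounded relative error at all levels implies that the CE algorithm has cost polynomial in $n$ and $L$, for fixed $\varepsilon$. By Theorem 4.2, the degree must grow like $\log R^\uparrow$, already for i.i.d. Pareto inputs.

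### 5.2 The GI/G/1 queue with Weibull service times

Let the service times $U_i$ be i.i.d. with tail $\mathrm e^{-s^\beta}$, where $0<\beta<1$. Let the interarrival times $V_i$ be i.i.d., independent of the $U_i$, with $\mathbb EU<\mathbb EV<\infty$. Put
$$S=\max_{1\le k\le n}\sum_{i=1}^k(U_i-V_i).$$
Then $z$ is the probability that the waiting time after $n$ steps from an empty queue exceeds $x$. In this subsection, $C$ and $c>0$ may depend on $\beta$ and on the law of $V$.

**Corollary 5.1** *For $n\ge1$ and $x\ge2$, the algorithm on the hazard grid of the $2n$ inputs, with suitable parameters, is $\varepsilon$-accurate at cost at most $\exp\{C\varepsilon^{-1}\log^2(nx)\}$.*

*Proof.* For $t\ge0$, subadditivity of $s\mapsto s^\beta$ gives
$$P(S>t)\ge P(U_1>t+V_1)\ge c\,\mathrm e^{-t^\beta}. \tag{16}$$
So we may take $L\le Cx$, and then $\kappa\le C\log(nx)$. By Theorem 3.1, it suffices to show that $D\le C\log(nx)$.

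As $S$ has no atoms, each level distribution is $\mu=P(\cdot\,|\,S>t)$ for some $t\le x$. For $t$ below any fixed constant, $\mathcal D(\mu,P)\le C$. We may therefore assume that $t$ is large.

For large $y$, put $\theta=y^{\beta-1}-6(\log y)/y>0$. Then $\theta s-s^\beta\le-(1-2^{\beta-1})s^\beta$ for $s\le y/2$, and $\theta s-s^\beta\le-3\log y$ for $y/2\le s\le y$. Hence $\mathbb E[U^2\mathrm e^{\theta U};U\le y]\le C$. It follows that
$$\mathbb E\big[\mathrm e^{\theta(U-V)};U\le y\big]\le(1+\theta\,\mathbb EU+C\theta^2)\big(1-\theta\,\mathbb EV+o(\theta)\big)\le1$$
for large $y$. With $U^*=\max_iU_i$, the supermartingale maximal inequality gives
$$P(S>t,\ U^*\le y)\le\mathrm e^{-\theta t}. \tag{17}$$

For $t/2\le y\le t$, write $y^\beta=t^\beta-v$. By convexity,
$$\theta t\ge t^\beta+\frac{1-\beta}{\beta}\,v-12\log t.$$
So (16) and (17) give
$$\mu\big(t^\beta-(U^*)^\beta\ge v\big)\le Ct^{12}\mathrm e^{-cv}$$
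for $0\le v\le(1-2^{-\beta})t^\beta$. By monotonicity, the bound extends to $v\le t^\beta$ with a smaller $c$. Integrating,
$$\mu\big((t^\beta-(U^*)^\beta)^+\big)\le C\log t. \tag{18}$$

Let $Q$ leave the $V_i$ unchanged. For each $U_i$, let it use the original law with probability $n/(n+1)$ and a uniformly chosen cell otherwise. The cell containing $U^*$ has original probability at most $\exp\{1-\min((U^*)^\beta,K)\}$. Therefore
$$\frac{\mathrm dQ}{\mathrm dP}\ge\frac{c}{nm}\exp\{\min((U^*)^\beta,K)\}.$$
Using $K\ge-\log P(S>t)$ and (16), we obtain
$$\log\frac{\mathrm d\mu}{\mathrm dQ}\le\big(t^\beta-(U^*)^\beta\big)^++\log(nm)+C.$$
Now (18) gives $\mathcal D(\mu,Q)\le C\log(nx)$. □

**Remark 5.1** Take $n=\lceil x\rceil$. By (16), and (17) with $y=t=x$, we have $\log(1/z)\sim x^\beta$, so the cost is $z^{-o(1)}$ for fixed $\varepsilon$. Given that the random walk passes $x$, the passage time divided by $x^{1-\beta}$ has a limit law [2]. Hence $z$ is also asymptotic to the stationary waiting time tail.

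In contrast, [3] shows that i.i.d. hazard rate twisting is inefficient for this queue in the variance sense. The specialized algorithm of [7] has a better guarantee than ours, but it is built from the asymptotics of the queue, whereas ours uses only evaluations of $S$. □

## 6 Exponential complexity under weaker assumptions

One might hope to require a good sampler only at the final level, or to compete with state-dependent families. For black-box $S$, a single example rules out both.

**Proposition 6.1** *Let $Y_0,\dots,Y_n$ be independent fair bits, with $n\ge4$. There are a level $x$ and a class of functions $S$ such that:*

*(i) $P(\cdot\,|\,S>x)$ is a product law;*

*(ii) $R\le2$ for the family of laws under which $Y_1,\dots,Y_n$ are independent given $Y_0$;*

*(iii) any algorithm that is $1/2$-accurate on the whole class has cost at least $2^{n-4}$.*

*Proof.* For a binary word $w$ of length $l\in\{n-2,n\}$, put
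$$A=\{Y_0=1,\ (Y_1,\dots,Y_l)=w\},\qquad S=2I_A+I(Y_0=0),\qquad x=1.$$
Then $z=2^{-l-1}$, and (i) is clear.

For $z\le u\le z+1/2$, the law $\mu_u$ is a mixture of $P(\cdot\,|\,A)$ and $P(\cdot\,|\,Y_0=0)$, so it belongs to the family in (ii). For larger $u$, we have $\mathcal R(\mu_u,P)\le1/u\le2$. This proves (ii).

For (iii), choose $w$ uniformly for each of the two lengths. The two values of $z$ differ by a factor 4, so Lemma 4.1 applies with $S_0=I(Y_0=0)$ and $\pi=2^{-(n-2)}$. □
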